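\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\DET}{\mathrm{DET}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bC}{\mathbf{C}}

\title{\LARGE\bf The Price of an Unknown Horizon in Bandits with\\ Habituation, Recovery and Knapsack Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bandits with habituation, recovery and knapsack constraints (ROGUEwK) model interventions that draw on limited resources and whose effect depends on their past use. He and Mintz stated a regret bound for this model in which the memory $H$ of the dynamics enters only additively, and remarked that the doubling trick removes the need to know the horizon $T$. We show that no policy has both properties, and we determine what an unknown horizon costs. We assume known contracting dynamics, mean rewards in $[0,1]$, at most $m$ arms, and at most $d$ resources with budget $bT$ each, where $b\le1/2$ is known. If costs are deterministic and known, and $T$ is only known to lie in an interval of sufficiently large length $U$, the minimax regret is $\Theta(\sqrt{HDU})$ with absolute constants. Here $D=\min\{k,\sqrt{k\log_2(2d/k)/b}\}$ and $k=\min\{m,d\}$, so that for constant $b$ the factor $D$ is Spencer's discrepancy bound. For unknown random costs we give a horizon-free, computationally inefficient algorithm with regret $O(\sqrt{HDT}+\sqrt{mT/b}\,\log(mdT))$, plus terms polylogarithmic in $T$. The first term disappears when $T$ is known. The instances that force the factor $D$ have arms that improve with use. The bound $\Omega(\sqrt{HU})$ already holds for two identical, slowly habituating logistic arms.
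\end{abstract}

\section{INTRODUCTION}
Many bandit applications have no fixed end date. A health messaging program, for example, is funded at some rate and runs until it is discontinued. Its operator needs a single policy that performs well whenever it is stopped. In classical bandit problems this requirement is harmless, since restarting on periods of doubling length preserves a $\sqrt T$ regret bound up to a constant \cite{besson}. We ask whether it remains harmless when actions have both aftereffects and costs.

Aftereffects are the subject of the reducing or gaining unknown efficacy (ROGUE) model \cite{mintz,li} and of rebounding bandits \cite{leqi}. Costs are the subject of bandits with knapsacks (BwK) \cite{bks,agrawal}. He and Mintz \cite{he} combined the two in the ROGUEwK model, with $m$ arms, $d$ resources and budgets $bT$. They state a regret bound of order $b^{-1}\sqrt{mT}\log(mdT)+H$, where $H$ is proportional to the relaxation time of the dynamics. Their Remark~1 adds that the doubling trick preserves the guarantee when $T$ is unknown.

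Several works bear on that remark. For stationary arms and one resource, horizon-free algorithms attain logarithmic instance-dependent regret \cite{elumar}. BwK with few switches has been studied for a known horizon \cite{simchi}. Resource allocation with an unknown horizon has been studied for a fixed total budget \cite{balseiro}, where the difficulty is that the spending rate is unknown. The closest work is that of Cheung \cite[Sec.~3]{cheung}. He observed that an anytime policy for a known Markov decision process with a concave vector objective must trade switching against imbalance, much as in lot sizing \cite{harris}. His example gives cumulative regret of order $\sqrt{\text{diameter}\cdot T}$. It uses a shared state with travel times, and the bound does not grow with the number of objectives.

In this paper we find the exact order of this trade-off for ROGUEwK. Put
\begin{equation}\label{eq:D}
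k=\min\{m,d\},\qquad \Lambda=\log_2\frac{2d}{k},\qquad D=\min\Big\{k,\sqrt{k\Lambda/b}\Big\}.
\end{equation}
For constant $b$, $D$ is the order of the largest discrepancy of a $d\times m$ matrix with entries in $[0,1]$ \cite{spencer}. Suppose that the dynamics are known and contracting, costs are deterministic and known, and $b\le1/2$. We prove that a sufficiently large uncertainty $U$ in the horizon costs $\Theta(\sqrt{HDU})$, with no logarithmic gap in any parameter. Thus the memory multiplies the leading term, and for $d=m$ and constant $b$ a further factor $d^{1/4}$ appears. We extend the upper bound to unknown random costs. With $m,d,b$ fixed and $H=\sqrt T$, regret $\tilde O(\sqrt T)$ is then attainable when $T$ is known, while every horizon-free policy loses $\Omega(T^{3/4})$ on some instance at some horizon in $[T,2T]$. The main tool is a rearrangement of a schedule that balances its consumption over time while using only $O(k)$ cuts.

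Section~\ref{sec:problem} gives the model and the tools we use. Section~\ref{sec:alg} presents the rearrangement and the algorithm, and Section~\ref{sec:regret} proves the upper and lower bounds. Section~\ref{sec:example} treats a purely habituating instance of the logistic model of \cite{he}. Section~\ref{sec:conclusion} concludes.

\section{Problem statement}\label{sec:problem}
Each arm $a$ has a state $x_{a,t}$ in a compact set $\mathcal X$. In round $t$ the learner pulls an arm $a_t$ and observes a reward $r_t$ and a cost $c_{j,t}$ for each resource $j$. Every state then moves to $x_{a,t+1}=h_a(x_{a,t},\mathbf 1[a_t=a])$. Under horizon $T$, let $\tau$ be the first round in which the cumulative cost of some resource exceeds $bT$, with $\tau=T+1$ if this does not happen by round $T$. As in \cite{he},
\[
\Reg(\Pi,T)=\OPT(T)-\E\sum_{t<\tau}r_t ,
\]
where $\OPT(T)$ is the best expected reward of a policy that knows $T$, the initial states and all distributions.

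A policy is \emph{horizon-free} if it is given $b$ but neither $T$ nor the total budget $bT$. Such a policy generates one random infinite sequence of arms, and $T$ only determines where that sequence is cut off. The policy may be designed for a given range of horizons.

\subsection{Technical Assumptions}
Fix integers $m\ge2$ and $d\ge1$, and reals $0<b\le1/2$ and $H\ge2$, all known to the learner. The following assumptions hold throughout.

\begin{assumption}
There are at most $m$ arms and at most $d$ resources.
\end{assumption}

\begin{assumption}
Given the past and $a_t=a$, the reward has mean $g_a(x_{a,t})\in[0,1]$. The cost vector is independent of the reward and has a fixed law that depends only on $a$, with coordinates in $[0,1]$ and means $\bC_{aj}$.
\end{assumption}
We may therefore replace rewards by their means in the definition of regret. No null arm is assumed.

\begin{assumption}
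The functions $g_a$ and $h_a$ are known. Each $g_a$ is $L_g$-Lipschitz, each $h_a(\cdot,\pi)$ is $L_h$-Lipschitz with $L_h<1$, and $L_g\operatorname{diam}(\mathcal X)/(1-L_h)\le H$.
\end{assumption}
He and Mintz also call the dynamics bijective. A contraction cannot map a compact set with two or more points onto itself, so we read this as injectivity of $h_a(\cdot,\pi)$, which holds in their experiments. Our lower bounds use injective affine maps, and our upper bounds do not need injectivity. All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute unless we say that parameters are fixed.

\subsection{Preliminaries: Memory, Concentration and Splitting}
A \emph{word} $w$ is a finite sequence of arms. We write $|w|$ for its length, $n_a(w)$ for its number of pulls of $a$, and $\bC_j(w)=\sum_an_a(w)\bC_{aj}$. Let $R(w)$ be its total mean reward, minimized over all initial states.

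\begin{lemma}\label{lem:memory}
From any states, $w$ earns between $R(w)$ and $R(w)+H$. If $w$ is assembled from $n$ contiguous pieces of trajectories, then $R(w)$ is at least what those pieces originally earned, minus $nH$.
\end{lemma}
\begin{proof}
After $s$ rounds of the same word, two copies of an arm's state differ by at most $L_h^s\operatorname{diam}(\mathcal X)$. Multiply by $L_g$ and sum over $s$. For the second claim, apply the first to each piece.
\end{proof}

\begin{lemma}\label{lem:conc}
If $\hat c$ is the average of $n$ i.i.d.\ variables in $[0,1]$ with mean $\mu$, then $|\sqrt{\hat c}-\sqrt\mu|\le\sqrt{\lambda/n}$ with probability at least $1-2e^{-\lambda}$.
\end{lemma}
This is Hoeffding's relative entropy bound \cite[Thm.~1]{hoeffding} combined with $\mathrm{kl}(p,\mu)\ge(\sqrt p-\sqrt\mu)^2$.

We identify a word with the interval $[0,|w|]$, one unit cell per round, so that rewards and costs become step functions. The Hobby--Rice theorem \cite{hobby} says that, given $p$ integrable functions on an interval, $p$ cuts suffice to divide it into two parts that halve all $p$ integrals. It applies to a finite union of intervals by placing them end to end. We use the following consequence, a version of a theorem of Stromquist and Woodall \cite{stromquist}.

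\begin{lemma}\label{lem:sample}
For $p$ integrable functions on an interval and an integer $q\ge0$, some union of at most $p$ subintervals carries exactly the fraction $2^{-q}$ of each integral.
\end{lemma}
\begin{proof}
Halving a union of at most $p$ intervals produces at most $2p$ intervals, so one half has at most $p$. Repeat $q$ times.
\end{proof}

Exact halving will sometimes use too many cuts. To save cuts we use an estimate of Gelfand numbers.

\begin{thm}[Carl and Pajor \cite{carl}]\label{thm:cp}
Let $f_1,\dots,f_d$ be vectors of norm at most $\sqrt S$ in a Hilbert space, and let $s\ge1$ be an integer. There is a subspace $F\subset\mathbb R^d$ of codimension less than $s$ such that
\[
\Big\|\sum_jy_jf_j\Big\|\le O\Big(\sqrt{S\log(1+d/s)/s}\Big)\,\|y\|_1\qquad\text{for all }y\in F.
\]
\end{thm}

\begin{lemma}\label{lem:halve}
Let $J$ be a finite union of intervals, let $\phi_1,\phi_2$ be bounded measurable functions on $J$, and let $f_1,\dots,f_d:J\to[0,1]$ satisfy $\int_Jf_j\le S$. For every integer $s\ge1$, one can cut $J$ at $s+2$ or fewer points and give the resulting intervals signs $\chi=\pm1$ so that
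\[
\int_J\chi\phi_1=\int_J\chi\phi_2=0,\qquad \max_j\Big|\int_J\chi f_j\Big|\le K_0\sqrt{S|J|\log(1+d/s)/s},
\]
where $K_0$ is an absolute constant.
\end{lemma}
\begin{proof}
We use the Borsuk--Ulam argument familiar from the theory of widths \cite{pinkus}. For a unit vector $u\in\mathbb R^{s+3}$, divide $J$ into consecutive parts of lengths $u_i^2|J|$ with signs $\operatorname{sgn}u_i$. The resulting function $\chi_u$ is odd in $u$ and depends continuously on $u$ in $L_1$. Let $z(u)=(\int\chi_uf_j)_j$.

Since $\int f_j^2\le S$, Theorem~\ref{thm:cp} applies in $L_2(J)$. By duality and the Cauchy--Schwarz inequality,
\[
\operatorname{dist}_\infty(z(u),F^\perp)=\max_{y\in F,\ \|y\|_1\le1}\int\chi_u\sum_jy_jf_j=O\Big(\sqrt{S|J|\log(1+d/s)/s}\Big).
\]
The norm $\|z\|_\infty+\|z\|_2/\sqrt d$ is strictly convex and lies between $\|z\|_\infty$ and $2\|z\|_\infty$. Its nearest-point map $\Psi$ onto $F^\perp$ is thus continuous and odd. The map $u\mapsto(\Psi z(u),\int\chi_u\phi_1,\int\chi_u\phi_2)$ takes values in a space of dimension at most $s+2$, so it has a zero by the Borsuk--Ulam theorem. At that zero the origin is the nearest point of $F^\perp$ to $z(u)$. Hence $\|z(u)\|_\infty\le2\operatorname{dist}_\infty(z(u),F^\perp)$.
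\end{proof}

\section{A Horizon-Free Algorithm}\label{sec:alg}
The algorithm plans in periods. Each period loses $O(kH)$ against the oracle, which favors long periods. The horizon may end in the middle of a period, when consumption is out of balance, which favors short ones. We bound these two losses in turn.

\subsection{Relation of single-period and full-horizon problems}
For real $P>0$, define the deterministic planning problem
\[
\DET(P,\bC)=\max\{R(w):\ |w|\le P,\ \ \bC_j(w)\le bP\ \text{for all }j\}.
\]
Let $v_T=(\OPT(T)-H)_+/(T+1/b)$. Then $0\le v_T\le1$ and $v_TT\ge\OPT(T)-H-1/b$.

\begin{proposition}\label{prop:scale}
For all $T$ and $P$, we have $\DET(P,\bC)\ge v_TP-2(k+2)H$.
\end{proposition}
\begin{proof}
Take any policy for horizon $T$, and let $W$ be the word it plays in rounds $1,\dots,\min\{\tau,T\}$. Let $G(w)$ be the mean reward of $w$ from the true initial states. Then $\E G(W)$ is at least the value of the policy, and $\E\bC_j(W)\le bT+1$ by optional stopping.

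Concatenate $\lfloor2^q\Pr(W=w)P/(T+1/b)\rfloor$ copies of each word $w$. Let $f_j$ be the mean costs along this concatenation. On each copy, let $\rho$ be the mean rewards that $w$ yields from the true initial states, with $H$ subtracted on its first cell. The functions $1,f_1,\dots,f_d$ depend only on the arm, so they span a space of dimension at most $\min\{m,d+1\}\le k+1$. Apply Lemma~\ref{lem:sample} to $\rho$ and a basis of this space. We obtain at most $k+2$ intervals with total length at most $P$, costs at most $bP$, and
\[
\int\rho=P\,\frac{\E G(W)-H}{T+1/b}+o(1)\qquad(q\to\infty).
\]
Discard the partial cells. This leaves a feasible word and lowers $\int\rho$ by at most $2(k+2)$. Split each interval at the starts of copies and apply Lemma~\ref{lem:memory}. For every piece but the first of each interval, the charge $H$ is already included in $\rho$. The word therefore has $R\ge\int\rho-(k+2)(H+2)$, where the integral is taken before discarding. Use $H\ge2$, let $q\to\infty$, and take the supremum over policies.
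\end{proof}

Reordering vectors so that their partial sums stay balanced is a classical device in scheduling \cite{sevastjanov}. Here every cut may cost $H$, so the number of cuts must also be controlled. Put $\eta=D/k\le1$.

\begin{proposition}\label{prop:order}
Let $\bC$ be any matrix with entries in $[0,1]$, and let $w$ be feasible for $\DET(P,\bC)$. Then $w$ can be cut into $O(k)$ pieces and rearranged into a word $w'$ with $R(w')\ge R(w)-O(kH)$ and the following property. For every $\alpha\in[0,1]$, some prefix $u$ of $w'$ satisfies, for all $j$,
\[
|u|\le\alpha P+O(k),\qquad \bC_j(u)\le\alpha bP+O(\eta bP+k),\qquad R(u)\ge\alpha R(w)-O(\eta P+kH).
\]
\end{proposition}
\begin{proof}
If $\eta=1$, take $w'=w$ and the empty prefix. Otherwise $\eta=\sqrt{\Lambda/(bk)}\ge k^{-1/2}$. Let $\rho$ be the mean rewards of $w$ from some fixed states, and let $f_j$ be its costs. Put
\[
\varepsilon_i=K_0\sqrt{(1+i)(5/6)^i},\qquad K_1=1+\sum_{i\ge0}\varepsilon_i,
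\]
and let $I\ge0$ be the least integer with $(2/3)^I\le3K_1\eta$.

Build a binary tree of depth $I$ with root $[0,|w|]$. Split each node of depth $i<I$ into its positive and negative parts by Lemma~\ref{lem:halve}, with $\phi_1=1$, $\phi_2=\rho$ and $s_i=\lceil k(2/5)^i\rceil$. Length and reward are halved exactly.

We claim that each node of depth $i$ has $\int f_j\le(2/3)^ibP$. This holds at the root. Suppose it holds at a node of depth $i<I$. Since $\log(1+d/s_i)\le(1+i)\Lambda$, the costs of its two children differ by at most
\begin{equation}\label{eq:split}
K_0\sqrt{(2/3)^ibP\cdot2^{-i}P\cdot(1+i)\Lambda\,(5/2)^i/k}=\varepsilon_i\eta bP .
\end{equation}
As $\varepsilon_i\eta\le K_1\eta<(2/3)^i/3$, each child has cost at most $(2/3)^{i+1}bP$. This proves the claim, so \eqref{eq:split} holds at every split.

If $I\ge1$, then $2^{I-1}\le(3/2)^{2(I-1)}<\eta^{-2}\le k$. The number of cuts is therefore at most
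\[
\sum_{i<I}2^i(s_i+2)\le5k+3\cdot2^I\le11k .
\]

Order the leaves from left to right, and put $\alpha'=\lfloor\alpha2^I\rfloor2^{-I}\ge\alpha-3K_1\eta$. The first $\alpha'2^I$ leaves carry exactly the fraction $\alpha'$ of the length and of the reward.

To bound their cost, consider a node of cost $S$ whose children have costs $S/2+e$ and $S/2-e$. Take an initial fraction $\beta$ of its leaves. If cost were spread evenly within each child, these leaves would cost $\beta S+2\min\{\beta,1-\beta\}e$. Only one child can be partly used, so by induction each level adds at most its bound on $|e|$ to the error. By \eqref{eq:split}, the first $\alpha'2^I$ leaves cost at most $\alpha bP+K_1\eta bP$.

Finally, round every cut down to an integer. The pieces still partition $w$, and the length, costs and reward of each piece change by at most $2$. Lemma~\ref{lem:memory} gives the two reward bounds.
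\end{proof}

\subsection{Algorithm Details}
Let $P^\circ=kH/\eta=k^2H/D$. Period $i$ of Algorithm~\ref{alg} aims for length $iP^\circ$. This makes its imbalance $\eta\,iP^\circ$ equal to the accumulated switching loss $ikH$. Costs are replaced by lower confidence bounds, as in \cite{agrawal,he}. We also limit the growth of each arm's count within a period, as in \cite{jaksch}. Interrupting a period would leave its imbalance uncorrected, so we shorten it before it starts.

\begin{algorithm}[ht]
\caption{Horizon-free balanced planning}\label{alg}
\begin{algorithmic}[1]
\State Pull each arm $m$ times.
\For{$i=1,2,\dots$}
\State Let $N_a$ be the number of pulls of $a$ so far, and let $\hat c_{aj}$ be its average costs.
\State Set $\lambda_i=\log\big(2md(m+i^2P^\circ)^3\big)$ and $\underline{\bC}_{aj}=\big(\sqrt{\hat c_{aj}}-\sqrt{\lambda_i/N_a}\big)_+^2$.
\State Set $\bar P_i=iP^\circ$, and let $w$ be a longest maximizer of $\DET(\bar P_i,\underline{\bC})$.
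\State Let $q\ge0$ be the least integer with $2^{-q}n_a(w)\le8N_a$ for all $a$. Set $P_i=2^{-q}\bar P_i$.
\State If $q=0$, set $w_i=w$. Otherwise form $w_i$ by applying Lemma~\ref{lem:sample} to the arm indicators and the mean rewards of $w$ (from any fixed states) and discarding partial cells.
\State Rearrange $w_i$ by Proposition~\ref{prop:order} with parameters $(P_i,\underline{\bC})$, and play it.
\EndFor
\end{algorithmic}
\end{algorithm}

The word $w_i$ is feasible for $\DET(P_i,\underline{\bC})$, so the last step is well defined. Call a period \emph{short} if $q\ge1$. In a short period some arm has $2^{-q}n_a(w)>4N_a$, and at most $2(m+1)\le3N_a$ cells are discarded. Thus a short period doubles the count of some arm. No period multiplies any count by more than $9$.

\begin{remark}
The algorithm never uses the observed rewards. We make no claim about its running time.
\end{remark}

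\section{Regret Analysis}\label{sec:regret}
\subsection{Upper Bounds}
Fix $T\ge m^2H$ and put $L=\log(mdT)$. Let $\theta_i=P_1+\dots+P_i$. The periods with $\theta_i<T$ contain fewer than $T$ pulls. At most $m\log_2(1+T)$ of them are short, and at most $\sqrt{2T/P^\circ}$ are not. Hence $\theta_i$ reaches $T$ within
\[
\bar E=1+\sqrt{2T/P^\circ}+m\log_2(1+T)
\]
periods, and $\lambda_i=O(L)$ for all $i\le\bar E$.

Call period $i$ \emph{bad} if $|\sqrt{\hat c_{aj}}-\sqrt{\bC_{aj}}|>\sqrt{\lambda_i/N_a}$ for some $a,j$ at its start. Since $N_a\le m+i^2P^\circ$, Lemma~\ref{lem:conc} and a union bound give this event probability at most $(m+i^2P^\circ)^{-2}$. The sum $Y$ of $P_i$ over all bad periods therefore has $\E Y\le1$.

Let $\mathcal G$ be the event that the bound of Lemma~\ref{lem:conc}, with $\lambda=\log(2mdT^2)$, holds for every arm, resource and sample size $n\le T$. Then $\Pr(\mathcal G)\ge1-1/T$. The \emph{planned cost} of a round is the entry of $\underline{\bC}$ in force at that round, or zero during initialization.

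\begin{proposition}\label{prop:over}
There is $Z=O(L\sqrt{mbT}+mL^2+m^2+Y)$, with $Z\ge m^2$, such that the following holds on $\mathcal G$. Take an initial stretch of at most $T$ rounds within the first $\bar E$ periods whose planned cost for resource $j$ is at most $bT$. Its realized cost exceeds its planned cost by at most $Z$.
\end{proposition}
\begin{proof}
In a period that is not bad, $\sqrt{\bC_{aj}}\le\sqrt{\underline{\bC}_{aj}}+2\sqrt{\lambda_i/N_a}$. The $n$th pull of an arm has $N_a\ge n/9$, so the sum of $\lambda_i/N_{a_t}$ over the stretch is $O(mL^2)$. By the triangle inequality in $\ell_2$, the mean cost of these periods exceeds their planned cost by $O(L\sqrt{mbT}+mL^2)$. Initialization and bad periods add at most $m^2+Y$.

On $\mathcal G$, the same triangle inequality, now taken over the arms, gives
\[
\sqrt{\text{realized cost}}\le\sqrt{\text{mean cost}}+O(\sqrt{mL}).
\]
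Square this and substitute the bound on the mean cost.
\end{proof}

\begin{thm}\label{thm:upper}
Let $X=L\sqrt{mT/b}+m^2L^2(H+1/b)$.
\begin{itemize}
\item[(a)] Algorithm~\ref{alg} has $\Reg(\Pi,T)=O(\sqrt{HDT}+X)$ for every $T$.
\item[(b)] If $T$ is known, regret $O(X)$ is attainable.
\item[(c)] Suppose costs are deterministic and known. For every $T_0\ge1$, some horizon-free policy has regret $O(\sqrt{HD(T-T_0)}+kH+k/b)$ for all $T\ge T_0$.
\end{itemize}
\end{thm}
\begin{proof}
In (a) and (b) we may assume $T\ge m^2H$, since regret is at most $T$.

(a) Work on $\mathcal G$, and set $\theta=T-K(kH\bar E+(k+Z)/b)$ for a large absolute constant $K$. We show that the mean reward collected before $\tau$ is at least
\begin{equation}\label{eq:collect}
v_T\theta-Y-O(kH\bar E+m^2HL).
\end{equation}
This is trivial if $\theta\le0$. Otherwise write $\theta=\theta_{i-1}+\alpha P_i$ with $i\le\bar E$ and $\alpha\in(0,1]$. Consider the play up to the end of the prefix of period $i$ that Proposition~\ref{prop:order} assigns to $\alpha$. It has at most $m^2+\theta+O(k)\le T$ rounds. Since $\eta P_i\le kH\bar E$, each planned cost is at most $b\theta+O(bkH\bar E+k)\le bT-Z$. By Proposition~\ref{prop:over}, all these rounds precede $\tau$.

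In a period $l$ that is not bad we have $\underline{\bC}\le\bC$. Proposition~\ref{prop:scale} and Lemma~\ref{lem:memory} then give $R(w_l)\ge v_TP_l-O(kH)$, with a further loss of $O(mH)$ if the period is short. At most $O(mL)$ of the periods considered are short. Summing and applying Proposition~\ref{prop:order} proves \eqref{eq:collect}.

The complement of $\mathcal G$ contributes at most $1$ to the regret. Hence
\[
\Reg(\Pi,T)=O\big(kH\bar E+m^2HL+(k+\E Z)/b\big).
\]
Since $kH\sqrt{T/P^\circ}=\sqrt{HDT}$, this is the stated bound.

(b) Let $Z_0$ be the value of $Z$ when $Y=0$, and put $T^*=T-Z_0/b$. The bound is trivial if $T^*\le0$. Otherwise run Algorithm~\ref{alg} with $\lambda_i=\log(2mdT^2)$ and $\bar P_i=T^*-\theta_{i-1}$. After the first period that is not short, play arbitrarily. There are $O(mL)$ periods, their lengths $P_i$ sum to $T^*$, and they end by round $m^2+T^*\le T$. On $\mathcal G$ none is bad, and Proposition~\ref{prop:over} holds with the same proof, so no budget is exceeded. The mean reward is then at least $v_TT^*-O(m^2HL)$.

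(c) First play a maximizer of $\DET(T_0,\bC)$. It is within budget for all $T\ge T_0$ and earns at least $v_TT_0-O(kH)$. Then run Algorithm~\ref{alg} without initialization, with $\underline{\bC}=\bC$ and $q=0$. Repeat the proof of (a) with $\theta_0=T_0$, $Y=Z=0$, no short periods, and $\bar E=1+\sqrt{2(T-T_0)/P^\circ}$. If $\theta\le T_0$, the opening word alone earns $v_T\theta-O(kH)$. The regret is $O(kH\bar E+k/b)$.
\end{proof}

\subsection{Lower Bounds}
Our instances have deterministic costs and are fully known to the learner. The reward noise is arbitrary. For an infinite arm sequence, let $G(t)$ and $S_j(t)$ be the mean reward and the costs of its first $t$ rounds, and put
\[
M(t)=\max\{t,\ \max_jS_j(t)/b\},\qquad t_T=\max\{t:M(t)\le T\}.
\]
Under horizon $T$ the sequence earns $G(t_T)$. The next proposition gives a quantitative form of the trade-off between switching and imbalance in \cite{harris,cheung}.

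\begin{proposition}\label{prop:trade}
Let $v,A\ge0$ and $\sigma\ge\kappa>0$, and put $\delta(T)=vT+A-G(t_T)$. Suppose that each arm sequence has losses $\ell_t\ge0$ such that, for all $T<T'$,
\begin{itemize}
\item[(i)] $\OPT(T)\ge vT-A$;
\item[(ii)] $\delta(T)\ge\sum_{t\le t_T}\ell_t$;
\item[(iii)] if $\sum_{t_T<t\le t_{T'}}\ell_t<\sigma$, then $\delta(T)+\delta(T')\ge\kappa(T'-T)-A$.
\end{itemize}
Then for every horizon-free policy and all integers $T_0\ge1$ and $U\ge\sigma/\kappa$,
\[
\max_{T_0\le T\le T_0+U}\Reg(\Pi,T)\ge\tfrac18\sqrt{\sigma\kappa U}-3A .
\]
\end{proposition}
\begin{proof}
Let $W=\lfloor\sqrt{\sigma U/\kappa}\rfloor\in[1,U]$ and $Q=\lfloor U/W\rfloor\ge U/(2W)$. Put $T_i=T_0+iW$, and let $\ell^{(i)}$ be the loss of the rounds in $(t_{T_{i-1}},t_{T_i}]$. By (ii) and (iii), for $1\le i\le Q$,
\[
\kappa W\le(\kappa W/\sigma)\,\ell^{(i)}+\delta(T_{i-1})+\delta(T_i)+A .
\]
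Also $\sum_i\ell^{(i)}\le\delta(T_Q)$. Average over $i$ and take expectations. With $\Delta=\max_{0\le i\le Q}\E\delta(T_i)$, we obtain
\[
\tfrac12\sqrt{\sigma\kappa U}\le\kappa W\le\Big(\frac{\kappa W}{\sigma Q}+2\Big)\Delta+A\le4\Delta+A .
\]
Finally, (i) gives $\Reg(\Pi,T)\ge\E\delta(T)-2A$.
\end{proof}

We next need resources that detect every imbalance among the arms. They come from a standard random embedding of $\ell_2$ into $\ell_1$ \cite{schechtman}.

\begin{lemma}\label{lem:signs}
For all integers $q,\nu\ge1$, there is a set $\Xi\subset\{\pm1\}^{q\nu}$ with $|\Xi|\le64\nu2^q$ and $\max_{\xi\in\Xi}\langle\xi,z\rangle\ge\frac{2}{5\sqrt\nu}\|z\|_1$ for all $z$.
\end{lemma}
\begin{proof}
Draw $N=64\nu$ independent uniform vectors $\zeta_i\in\{\pm1\}^\nu$. Khintchine's inequality \cite{szarek} gives $\E|\langle\zeta_1,y\rangle|\ge\|y\|_2/\sqrt2$. By symmetrization and contraction \cite{ledoux},
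\[
\E\sup_{\|y\|_2=1}\Big(\E|\langle\zeta_1,y\rangle|-\frac1N\sum_i|\langle\zeta_i,y\rangle|\Big)\le\frac2N\,\E\Big\|\sum_i\zeta_i\Big\|_2\le\frac14 .
\]
So some outcome has $\frac1N\sum_i|\langle\zeta_i,y\rangle|\ge\frac25\|y\|_2\ge\frac{2}{5\sqrt\nu}\|y\|_1$ for all $y$. Let $\Xi$ consist of the vectors $(\pm\zeta_i,\dots,\pm\zeta_i)$, over all $i$ and all choices of the $q$ signs. For $z=(z_1,\dots,z_q)$ the maximum equals $\max_i\sum_l|\langle\zeta_i,z_l\rangle|$, which is at least its average over $i$.
\end{proof}

\begin{thm}\label{thm:lower}
There are absolute constants $c_0,K>0$ with the following property. For all $m,d,b,H$ there is an instance with deterministic costs and scalar affine dynamics on which every horizon-free policy satisfies
\[
\max_{T_0\le T\le T_0+U}\Reg(\Pi,T)\ge c_0\sqrt{HDU}
\]
for all integers $T_0\ge1$ and $U\ge Kk^2H/D$.
\end{thm}
\begin{proof}
We use $n\ge2$ arms with states in $[0,1]$, initial states $0$, and
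\[
h(x,\pi)=(1-1/H)x+\pi/H .
\]
The states always sum to at most $1$. Let $\ell_t=(1-x_{a_t,t})/2$ and $A=2nH$. Let $y_a(t)$ be the number of pulls of $a$ in the first $t$ rounds, minus $t/n$. We choose rewards, costs and an integer $\nu\ge1$ so that $n\le2k$, $n/\sqrt\nu=\Omega(D)$, condition (ii) holds, and
\begin{equation}\label{eq:detect}
T-t_T\le4\delta(T),\qquad \|y(t_T)\|_1\le7\sqrt\nu\,\delta(T).
\end{equation}

\emph{Construction for $k<256$.} Take $n=2$, $\nu=1$, $g_1(x)=x$, $g_2(x)=x/2$ and $v=3/4$. There is one resource, for which the arms cost $2b$ and $0$. Put $u=y_1(t_T)-y_2(t_T)$, so that $\|y(t_T)\|_1=|u|$. Then $T-t_T\ge u_+$ and $G(t_T)\le\frac34t_T+\frac14u-\sum_{t\le t_T}\ell_t$. Hence
\[
\delta(T)\ge\tfrac14(T-t_T)+\tfrac14|u|+\sum_{t\le t_T}\ell_t ,
\]
which gives (ii) and \eqref{eq:detect}.

\emph{Construction for $k\ge256$.} Set
\[
k'=\Big\lfloor\frac k{128}\Big\rfloor,\quad q=\min\{k',\lfloor\Lambda\rfloor\},\quad \Gamma=\min\Big\{\Big\lfloor\frac1{2b}\Big\rfloor,\Big\lfloor\frac{k'}q\Big\rfloor\Big\},\quad \nu=\Big\lfloor\frac{k'}{q\Gamma}\Big\rfloor,\quad n=\Gamma q\nu .
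\]
Then $k'/2<n\le k'$ and $q\Gamma\ge\min\{k'/2,\Lambda/(8b)\}$. Thus $n/\sqrt\nu=\sqrt{nq\Gamma}=\Omega(D)$.

Take $g_a(x)=x$ and $v=1$, and divide the arms into $\Gamma$ groups of size $q\nu$. There is one resource $(\gamma,\xi)$ for each group $\gamma$ and each $\xi$ in the set $\Xi$ of Lemma~\ref{lem:signs}. This makes at most $64\nu\Gamma2^q\le64k'\cdot2d/k\le d$ resources. Arm $a$ of group $\gamma$ consumes
\[
b\Gamma\big(1+(\xi_a-\bar\xi)/2\big)\in[0,1]
\]
of resource $(\gamma,\xi)$, where $\bar\xi$ is the mean entry of $\xi$. Arms of other groups consume none of it.

Let $s_\gamma$ be the number of pulls of group $\gamma$ up to time $t$. Let $z_\gamma$ be the vector of its arm counts minus their mean. Then $S_{\gamma,\xi}(t)/b=\Gamma(s_\gamma+\frac12\langle\xi,z_\gamma\rangle)$. Maximize over $\xi$. Averaging over $\gamma$ and maximizing over $\gamma$ give, respectively,
\[
M(t)-t\ge\frac1{5\sqrt\nu}\sum_\gamma\|z_\gamma\|_1,\qquad M(t)-t\ge\Gamma\max_\gamma s_\gamma-t\ge\frac12\sum_\gamma\Big|s_\gamma-\frac t\Gamma\Big| .
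\]
The two sums together are at least $\|y(t)\|_1$, so $\|y(t)\|_1\le7\sqrt\nu\,(M(t)-t)$. Since $M(t_T)\le T$ and $\delta(T)=A+T-t_T+2\sum_{t\le t_T}\ell_t$, both (ii) and \eqref{eq:detect} follow.

\emph{Condition (i).} In both constructions the costs of each resource sum to $bn$ over the arms. Pulling each arm $\lfloor T/n\rfloor$ times in a row is therefore feasible. It earns at least $vT-n-nH\ge vT-A$.

\emph{Condition (iii).} Take $\sigma=nH/64$. Suppose the window $(t_T,t_{T'}]$ has length $\omega$ and loss below $\sigma$. Call an arm \emph{heavy} if it is pulled at least $H/4$ times in the window. If a heavy arm enters the window with state at most $1/2$, its first $\lceil H/4\rceil$ pulls have state at most $3/4$, and together they lose at least $H/32$. So there are fewer than $n/2$ such arms. At most one arm enters with state above $1/2$. Hence at least $\lfloor n/2\rfloor\ge n/3$ arms are not heavy.

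The entries of $y$ sum to zero, so
\[
\|y(t_{T'})-y(t_T)\|_1\ge\frac{2n}3\Big(\frac\omega n-\frac H4\Big).
\]
By \eqref{eq:detect},
\[
T'-T\le\omega+(T'-t_{T'})\le16\sqrt\nu\,\big(\delta(T)+\delta(T')\big)+nH/4 .
\]
This is (iii) with $\kappa=1/(16\sqrt\nu)\le\sigma$.

We have $\sigma\kappa=\Omega(HD)$, $\sigma/\kappa=O(k^2H/D)$ and $A=O(kH)$. Proposition~\ref{prop:trade} gives the theorem once $K$ is large enough.
\end{proof}

Theorems~\ref{thm:upper}(c) and \ref{thm:lower} together give the main result.

\begin{thm}\label{thm:main}
There is an absolute constant $K$ such that, for all integers $T_0\ge1$ and $U\ge Kk^2(H+b^{-2})$,
\[
\inf_{\Pi}\ \sup_{\textup{instances}}\ \max_{T_0\le T\le T_0+U}\Reg(\Pi,T)=\Theta\big(\sqrt{HDU}\big).
\]
The infimum is over horizon-free policies, and the supremum is over instances with known deterministic costs.
\end{thm}
\begin{proof}
Since $D\ge1$, the condition on $U$ implies that of Theorem~\ref{thm:lower}. It also gives $kH+k/b=O(\sqrt{HDU})$.
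\end{proof}

\begin{remark}
Knowing $T$ to within one percent improves this rate only by a constant factor. The lower bound also applies when costs must be learned. There it matches Theorem~\ref{thm:upper}(a) over the horizons in $[T,2T]$ whenever $\sqrt{HDT}$ is at least a large constant times $X$. By Theorem~\ref{thm:upper}(b), that term is absent for a known horizon. Hence no restart scheme can turn every known-horizon algorithm into a horizon-free one while preserving its regret up to logarithmic factors.
\end{remark}

\section{A Logistic Example with Pure Habituation}\label{sec:example}
The arms of Theorem~\ref{thm:lower} improve with use, so it is natural that switching is costly. One might expect frequent switching to be harmless when use only lowers an arm's reward. We show that it is not, within the logistic family used in the experiments of \cite{he}.

Let $0<\epsilon\le10^{-4}$. Take two identical Bernoulli arms with states in $[0,1]$, initial states $1/2$, and
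\[
h(x,\pi)=(1-\epsilon)x-\epsilon\pi+\epsilon,\qquad g(x)=\frac1{1+e^{20-32x}} .
\]
A pull lowers an arm's reward and rest restores it. Here $L_g=8$ and $H=8/\epsilon$. There are two resources, and arm $a$ consumes $2b$ of resource $a$ only. Good schedules keep one arm fresh by overusing the other, and the budgets force the arms to exchange these roles.

\begin{thm}\label{thm:logistic}
On this instance, for every horizon-free policy and all integers $T_0\ge1$ and $U\ge H$,
\[
\max_{T_0\le T\le T_0+U}\Reg(\Pi,T)\ge\sqrt{HU}/3400-21H .
\]
\end{thm}
\begin{proof}
We apply Proposition~\ref{prop:trade} with $v=\sup_{w\ne\emptyset}R(w)/|w|$, $A=7H$, $\sigma=H/2048$ and $\kappa=1/85$. The two states always sum to $1$. With $u_t=x_{2,t}$ and $\pi_t=\mathbf 1[a_t=1]$,
\begin{equation}\label{eq:u}
u_{t+1}=(1-\epsilon)u_t+\epsilon\pi_t .
\end{equation}
On the periodic orbit of the word $1222$, arm~1 is pulled when $u=(1-\epsilon)^3/\sum_{i=0}^3(1-\epsilon)^i\le1/4$. Hence $v\ge g(3/4)/4>0.245$. Call a round \emph{central} if $|u_t-\frac12|\le\frac1{16}$. A central round earns at most $g(9/16)<0.12<v-1/8$.

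\emph{Condition (i).} Repeat a word $w$ a total of $n$ times, and cut the result into $|w|$ blocks of length $n$. Some block earns at least $nR(w)/|w|$. There are finitely many words of length $n$, so by Lemma~\ref{lem:memory} one of them has $R\ge vn-H$. Take $n=\lfloor T/2\rfloor$ and play this word, followed by its copy with the arms exchanged. This is feasible and earns at least $vT-1-2H$.

\emph{Condition (ii).} Let $G_u(w)$ be the mean reward of $w$ from state $u$. We use the standard potential of ergodic optimization \cite{jenkinson},
\[
V(u)=\sup_w\big(G_u(w)-v|w|\big),
\]
where the empty word is allowed. Lemma~\ref{lem:memory} and its proof show that $0\le V\le H$ and that $V$ is $H$-Lipschitz. By symmetry $V(u)=V(1-u)$. Prepending one arm to a word shows that
\[
\ell_t:=v-g(x_{a_t,t})+V(u_t)-V(u_{t+1})\ge0 .
\]
Summing gives $\delta(T)\ge v(T-t_T)+\sum_{t\le t_T}\ell_t$, which implies (ii). Let $y(t)=\sum_{s\le t}(2\pi_s-1)$. Then $M(t)=t+|y(t)|$, so
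\begin{equation}\label{eq:y}
|y(t_T)|\le T-t_T\le5\delta(T).
\end{equation}

\emph{Condition (iii).} Suppose the window $(t_T,t_{T'}]$ has length $\omega$ and loss below $\sigma=1/(256\epsilon)$. Call a round of the window \emph{inner} if it is at least $16H$ rounds from both ends. We claim that every inner round has $|u_t-\frac12|>\frac1{32}$.

Suppose not, and let $s,\dots,s'$ be the maximal run of central rounds in the window that contains an offending round. The loss of this run is at least
\[
(s'-s+1)/8-|V(u_s)-V(u_{s'+1})| .
\]
If the run reaches an end of the window, this is at least $2H-H>\sigma$. Otherwise, since $u$ moves by at most $\epsilon$ per round, the run has length at least $1/(16\epsilon)-1$. Moreover, $|u_s-\frac12|$ and $|u_{s'+1}-\frac12|$ are both within $\epsilon$ of $\frac1{16}$. By symmetry the two values of $V$ differ by at most $2\epsilon H=16$. The loss is then at least $1/(128\epsilon)-17\ge\sigma$. Both cases are contradictions, which proves the claim.

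It follows that $u_t-\frac12$ has the same sign on all inner rounds. At most $33H$ rounds are not inner. By \eqref{eq:u}, $\pi_t=u_t+(u_{t+1}-u_t)/\epsilon$, and hence
\[
|y(t_{T'})-y(t_T)|\ge\frac{\omega-33H}{16}-33H-\frac2\epsilon\ge\frac\omega{16}-36H .
\]
With \eqref{eq:y} this gives $T'-T\le\omega+5\delta(T')\le85(\delta(T)+\delta(T'))+576H$, which implies (iii).
\end{proof}

\begin{remark}
We proved Theorem~\ref{thm:upper}(b) directly because the guarantee of \cite{he} does not hold for injective dynamics. On this instance, with $\epsilon$ and $b$ fixed, their algorithm ROGUEwK-UCB has linear regret even when $T$ is known.

To see this, let it run for all $T$ rounds, which can only raise its reward. Let $p_{a,t}$ be its pull probabilities and $\beta_{a,t}$ its confidence radii for the costs. Its single-step constraints force $|p_{1,t}-\frac12|\le\frac1{2b}\sum_ap_{a,t}\beta_{a,t}$. After $n$ pulls of an arm its radius is $O(\sqrt{\log T/n})$, so $\sum_t\E|p_{1,t}-\frac12|=o(T)$. Now unroll \eqref{eq:u}. The martingale differences $\pi_s-p_{1,s}$ contribute to $u_t-\frac12$ a term with second moment at most $\epsilon/4$. Thus $\sum_t\E|u_t-\frac12|\le T\sqrt\epsilon/2+o(T)$. A round earns at most $g(\frac12)+8|u_t-\frac12|$, so the algorithm earns at most $0.06T+o(T)$. In contrast, $\OPT(T)\ge0.245T-7H$.
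\end{remark}

\section{Conclusion}\label{sec:conclusion}
For ROGUEwK with known contracting dynamics and known deterministic costs, a large uncertainty $U$ in the horizon costs $\Theta(\sqrt{HDU})$. When costs must be learned, a horizon-free policy pays $O(\sqrt{HDT})$ in addition to our known-horizon bound. The factor $\sqrt H$ is unavoidable even for two purely habituating arms. We leave open whether pure habituation can also force the factor $\sqrt D$.

\end{document}
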